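# When Does Decentralization Make the Tails of SGD Heavier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments indicate that decentralized stochastic gradient descent (DE-SGD) has heavier-tailed iterates than centralized SGD (C-SGD). So far this has been proved only for a proxy of the tail-index, in a perturbative regime. We study the true tail-indices $\alpha_{de}$ and $\alpha_c$ for least squares, on every connected network and at every stepsize. When the data distribution may vary between nodes, we show that the statement "if DE-SGD has a finite stationary $p$-th moment, then so does C-SGD" holds for all data **if and only if $p$ is an even integer**. Consequently $\alpha_{de}<\alpha_c+2$, and we show that the constant $2$ is sharp on every network. There are even data for which C-SGD diverges almost surely, while DE-SGD has a stationary law with tail-index arbitrarily close to $2$. For identically distributed data, we prove the observed ordering: $\alpha_{de}<\alpha_c$ as soon as either index exceeds $1$. This threshold is also sharp.

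## 1 Introduction

Stochastic gradient descent (SGD) with a constant stepsize can turn light-tailed data into heavy-tailed iterates. In least squares, each step multiplies the iterate by a random matrix, and occasional runs of expanding matrices produce a power law (Kesten, 1973; Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021; Damek and Mentemeier, 2024). The exponent of this law, the *tail-index*, determines which moments of the error remain bounded. It has also been linked to generalization (Şimşekli et al., 2020).

When the data are spread over a network, a standard method is decentralized SGD (DE-SGD), in which every node averages its iterate with those of its neighbors and takes a local gradient step (Nedić and Ozdaglar, 2009; Lian et al., 2017). Its benchmark is centralized SGD (C-SGD), in which a server averages all the local gradients.

Gürbüzbalaban et al. (2022) asked how the tails of these two methods compare. DE-SGD was the heavier-tailed one in all their experiments. Their theoretical comparison (Section 4.4 of that paper) concerns a proxy $\hat\alpha$, which is only a lower bound on the tail-index. It also requires identically distributed features, a mixing matrix close to the identity, and a large stepsize or network. Other work treats second moments (Vogels et al., 2022), the stationary bias and variance (Versini et al., 2026), or gradient noise that is assumed to be heavy-tailed (Armacki et al., 2026). To our knowledge, the question has remained open for the true tail-index.

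We answer this question for least squares. Our contributions are as follows:

- In Theorem 2, we prove that every even moment grows at a strictly larger exponential rate under the DE-SGD matrices than under the C-SGD matrices. This holds for all networks, stepsizes, batch-sizes, dimensions and local data distributions. It implies $\alpha_{de}<\alpha_c+2$.
- In Theorem 3, we extend the comparison to all real exponents above $1$ when the nodes have identically distributed data, and also in dimension one. This proves the ordering observed by Gürbüzbalaban et al. (2022) whenever either index exceeds $1$. Proposition 4 shows that the ordering can fail below $1$, even for Gaussian data.
- In Theorem 5, our main result, we reverse the ordering at every exponent that is not an even integer, on every network. The reversal can be as large as Theorem 2 permits: $(\alpha_c,\alpha_{de})$ can approach $(0,2)$ or $(2,4)$. It can also approach $(2m,2m+1)$ for every $m$. Corollary 6 states the resulting classification.

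Several ideas in the proofs have earlier sources. Tensor powers and extremal norms come from the theory of the $p$-radius (Protasov, 1997; Blondel and Nesterov, 2005). The use of Jensen's inequality in Theorem 3 extends the batch-size argument of Gürbüzbalaban et al. (2021). The special role of even exponents parallels the majorant problem for Fourier series (Hardy and Littlewood, 1935; Bachelis, 1973; Green and Ruzsa, 2004; Mockenhaupt and Schlag, 2009), which guided our construction.

## 2 The Two Algorithms and Preliminaries

**Network and data.** There are $N\ge2$ nodes. The mixing matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. At each step, node $i$ draws $b_i$ fresh samples $(a_{i,j},y_{i,j})\in\mathbb R^d\times\mathbb R$ from its own distribution. All samples are independent, and the loss is $\frac12(\langle a,x\rangle-y)^2$. We assume throughout:

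**(A1)** At each node, the features have a density, support $\mathbb R^d$, and finite moments of all orders.

**(A2)** At each node, the labels have finite moments of all orders, and $\operatorname{Var}(y\mid a)>0$ almost surely.

The variance condition excludes noiseless labels, for which the stationary law can be a point mass. For a stepsize $\eta>0$, put
$$H_i=\frac1{b_i}\sum_{j=1}^{b_i}a_{i,j}a_{i,j}^T,\qquad r_i=\frac{\eta}{b_i}\sum_{j=1}^{b_i}y_{i,j}a_{i,j}.$$
A superscript $(k)$ denotes the independent copy used at step $k$.

**Decentralized SGD.** With $x=(x_1,\dots,x_N)$ and $r=(r_1,\dots,r_N)$ in $\mathbb R^{Nd}$, the iteration is
$$x^{(k)}=M^{(k)}x^{(k-1)}+r^{(k)},\qquad M=W\otimes I_d-\eta\,\mathrm{blkdiag}(H_1,\dots,H_N).$$

**Centralized SGD.** The server uses the average of the same $N$ stochastic gradients:
$$z^{(k)}=A^{(k)}z^{(k-1)}+\frac1N\sum_{i=1}^Nr_i^{(k)},\qquad A=I_d-\frac\eta N\sum_{i=1}^NH_i.$$
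When $b_i\equiv b$, this is SGD on the pooled batch of size $Nb$, as in Gürbüzbalaban et al. (2022).

**The tail-index.** Let $\|\cdot\|$ denote the Euclidean or operator norm. For $s>0$, define
$$h_{de}(s)=\lim_{k\to\infty}\big(\mathbb E\|M^{(k)}\cdots M^{(1)}\|^s\big)^{1/k},\qquad \alpha_{de}=\sup\{s>0:h_{de}(s)<1\},$$
with $\sup\emptyset=0$. Define $h_c$ and $\alpha_c$ in the same way from $A$.

**Proposition 1.** *For either algorithm, $\alpha<\infty$, and the following are equivalent for $s>0$:*

*(a) $s<\alpha$;*

*(b) $h(s)<1$;*

*(c) the iteration has a stationary law with a finite $s$-th moment.*

*If $\alpha>0$, the stationary law is unique, the iterates converge to it in distribution, and $\alpha$ is the unique positive solution of $h(\alpha)=1$.*

Thus $\alpha_{de}$ is the true tail-index appearing in Theorem 2 of Gürbüzbalaban et al. (2022). Their proxy $\hat\alpha$ instead solves $\mathbb E\|M\|^{\hat\alpha}=1$. All proofs are in the Appendix.

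## 3 Tail-Index Comparison between DE-SGD and C-SGD

**3.1 General data.** The matrix $A$ is the compression of the symmetric matrix $M$ to the consensus subspace $\{x_1=\dots=x_N\}$. This gives a comparison at even exponents.

**Theorem 2.** *For every integer $m\ge1$, we have $h_c(2m)<h_{de}(2m)$. Consequently, $\alpha_{de}\ge2m$ implies $\alpha_c>2m$, and always*
$$\alpha_{de}<\alpha_c+2.$$

For example, no network can give DE-SGD a finite stationary variance when C-SGD does not have one.

**3.2 Identically distributed data.** In two important cases, the comparison extends to real exponents.

**Theorem 3.** *Suppose that either*

*(i) all nodes have the same feature distribution and the same batch-size, or*

*(ii) $d=1$.*

*Then $h_c(s)\le h_{de}(s)$ for all $s\ge1$, with strict inequality for $s>1$. Consequently, $\alpha_{de}<\alpha_c$ whenever $\max(\alpha_{de},\alpha_c)>1$.*

Case (i) includes the Gaussian regression model used in the experiments of Gürbüzbalaban et al. (2022). It places no restriction on the stepsize, the network size or the strength of communication. The next result shows that the restriction on the exponent is needed.

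**Proposition 4.** *Let $d=1$ and $b_i\equiv1$, with identically distributed data. Let $W=I-\delta L$, where $L$ is the Laplacian of a connected graph on $N$ nodes.*

*(i) For every $p\in(0,1)$, there is a feature distribution such that $\alpha_c<p<\alpha_{de}$ for all small $\delta>0$.*

*(ii) Let the features be $\mathcal N(0,1)$ and $\eta=2.2$. If $N$ is large enough, then $\alpha_c=0<\alpha_{de}$ for all small $\delta>0$.*

**3.3 Reversal of the ordering.** Theorem 3 might suggest that the even integers in Theorem 2 are an artifact of the proof. Our main result shows that they are not.

**Theorem 5.** *Fix any mixing matrix $W$ and any stepsize $\eta>0$.*

*(i) For every $q\in(0,2)$, there are a dimension $d$, a common batch-size $b$ and data satisfying (A1)–(A2) such that $\alpha_{de}>q$, while from every starting point*
$$\liminf_{k\to\infty}\frac1k\log\|z^{(k)}\|>0\quad\text{almost surely}.$$
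*In particular, $\alpha_c=0$.*

*(ii) Let $m\ge1$ be an integer and $2m<p<q<2m+2$. If $m\ge2$, assume also that $q<m+1+p/2$. Then there are $d$, $b$ and data satisfying (A1)–(A2) such that*
$$2m<\alpha_c<p<q<\alpha_{de}<2m+2.$$

*In both cases, the features are centered Gaussian at all nodes but one, where they are a mixture of Gaussians. All labels follow one common linear model with Gaussian noise.*

For every $p\in(2m,2m+2)$ we have $p<m+1+p/2$, so part (ii) applies with some $q>p$. Combining Proposition 1 with Theorems 2 and 5 gives the classification.

**Corollary 6.** *Fix any $W$ and $\eta$, and let $p>0$. The following are equivalent:*

*(a) For all dimensions, batch-sizes and data satisfying (A1)–(A2), if DE-SGD has a stationary law with a finite $p$-th moment, then so does C-SGD.*

*(b) $p$ is an even integer.*

*Moreover, the supremum of $\alpha_{de}-\alpha_c$ over these problems equals $2$ and is not attained.*

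## 4 Construction of the Data in Theorem 5

In our construction, node 1 occasionally sees an outlier that kicks the iterate along a random vector $v$. Between outliers, the ordinary samples damp the iterate.

If the damping is the same in all relevant directions, successive kicks $u$ and $v$ interact through $\langle v,u\rangle$. If it has different rates on two orthogonal subspaces, they also interact through $\langle v,Tu\rangle$, where $T$ is the corresponding reflection. We make the second interaction much stronger than the first. We then choose the covariances so that the two rates are equal for DE-SGD and unequal for C-SGD.

**4.1 Outlier directions.** A *reflection* means a symmetric orthogonal matrix.

**Lemma 7.** *Let $\Gamma>0$. Suppose that either $1\le q<2$, or $(p,q)$ is as in Theorem 5(ii). There are an integer $n$, an $n\times n$ reflection $T$, and a random vector $v$ with finite support $\mathcal V\subset\mathbb R^n\setminus\{0\}$ such that*
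$$\mathbb E|\langle v,u\rangle|^q\le1\qquad(u\in\mathcal V).\tag{4.1}$$
*In the first case, they also satisfy*
$$|\langle u',(cI+c'T)u\rangle|\ge\Gamma\,(c'+c/n)\qquad(u,u'\in\mathcal V,\ \ c\ge c'\ge0).\tag{4.2}$$
*In the second case, they also satisfy*
$$\mathbb E|\langle v,Tu\rangle|^p\ge\Gamma^p\qquad(u\in\mathcal V).\tag{4.3}$$

This is a Gram-matrix analogue of the failure of the majorant property with two exponents, which was studied by Bonami and Révész (2008). We prove the form we need from classical objects: Hadamard matrices, parabolas over finite fields, Reed–Solomon codes and Paley matrices.

**4.2 Local covariances.** Let $\varphi$ be a unit eigenvector of $W$ for $\lambda_2$. Then $\sum_i\varphi_i=0$, and hence $|\varphi_i|<1$ for all $i$. For small $\varepsilon>0$, put
$$\beta=\frac{1+\lambda_N}{2}\in(0,1),\qquad \theta=\frac{\beta}{N(1-\lambda_2+\beta)}\in\Big(0,\frac12\Big),\qquad D_i=\beta\begin{pmatrix}\varepsilon&\sqrt\varepsilon\,\varphi_i\\ \sqrt\varepsilon\,\varphi_i&1\end{pmatrix}.$$
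Each $D_i$ is positive definite, and their average is $\beta\,\mathrm{diag}(\varepsilon,1)$. With these local Hessians, a server damps the first coordinate at rate $\beta\varepsilon$. The network damps it more slowly, by a factor that stays away from $1$ as $\varepsilon\to0$.

**Lemma 8.** *Let $1-\gamma$ be the largest eigenvalue of $K_-=W\otimes I_2-\mathrm{blkdiag}(D_1,\dots,D_N)$. Put $K_+=W-\gamma I_N$ and $\kappa_\pm(t)=[K_\pm^t]_{11}$. For all small $\varepsilon$,*
$$\tfrac12\beta\varepsilon\le\gamma\le(1-\tfrac\theta2)\beta\varepsilon,\qquad\|K_+\|=\|K_-\|=1-\gamma.$$
*Moreover,*
$$\omega(\varepsilon):=\sup_{t\ge0}\frac{|\kappa_+(t)-\kappa_-(t)|}{(1-\gamma)^t}\longrightarrow0\qquad\text{as }\varepsilon\to0.$$

**4.3 The data.** Take $T$ and $v$ from Lemma 7, and let $P_\pm=(I\pm T)/2$. Set $d=2n$, write $\mathbb R^d=\mathbb R^2\otimes\mathbb R^n$, and identify $u\in\mathbb R^n$ with $e_1\otimes u$. Define
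$$B_i=\gamma I_2\otimes P_++D_i\otimes P_-\succ0,\qquad \nu=\tfrac\beta4(5N)^{-q}.$$

An *ordinary* feature at node $i$ has law $\mathcal N(0,B_i/\eta)$. At nodes $2,\dots,N$, all features are ordinary. At node 1, each feature is ordinary with probability $1-\nu\varepsilon/b$. Otherwise it is an *outlier*
$$a=\sqrt{Nb\zeta/\eta}\;\tilde v,\qquad \tilde v=v+g/b,$$
where $\zeta\sim\mathrm{Unif}(0,1)$, $g\sim\mathcal N(0,I_d)$ and $v$ are independent.

At every node, the label is $\langle a,x_*\rangle$ plus independent $\mathcal N(0,1)$ noise, for one fixed $x_*$. These data satisfy (A1)–(A2). The proof takes $\Gamma$ large, then $\varepsilon$ small, and finally $b$ large.

## 5 Conclusion

We determined the moment orders at which centralizing least-squares SGD is guaranteed to preserve integrability. They are all $p\ge1$ for identically distributed data, and exactly the even integers for general data. At any other order, heterogeneous data can reverse the ordering on every network. DE-SGD can even be stable at a stepsize for which C-SGD diverges.

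The reversing examples use a large dimension and batch-size, and we do not claim that they are typical. Two refinements are not settled here. One is whether the condition $q<m+1+p/2$ can be removed for $m\ge2$. The other is whether a reversal above exponent $1$ can occur when every node has centered Gaussian features.

## References

- A. Armacki, H. Cai, A. H. Sayed (2026). Decentralized SGD under heavy-tailed noise: optimal convergence rates and the role of gradient clipping. arXiv:2610.10527.
- G. F. Bachelis (1973). On the upper and lower majorant properties in $L^p(G)$. *Quart. J. Math.* 24.
- V. D. Blondel, Yu. Nesterov (2005). Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.* 27.
- A. Bonami, Sz. Gy. Révész (2008). Failure of Wiener's property for positive definite periodic functions. *C. R. Math.* 346. arXiv:0711.0676.
- A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
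- E. Damek, S. Mentemeier (2024). Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.
- H. Furstenberg, H. Kesten (1960). Products of random matrices. *Ann. Math. Statist.* 31.
- B. Green, I. Ruzsa (2004). On the Hardy–Littlewood majorant problem. *Math. Proc. Cambridge Philos. Soc.* 137.
- M. Gürbüzbalaban, U. Şimşekli, L. Zhu (2021). The heavy-tail phenomenon in SGD. *ICML*.
- M. Gürbüzbalaban, Y. Hu, U. Şimşekli, K. Yuan, L. Zhu (2022). Heavy-tail phenomenon in decentralized SGD. arXiv:2205.06689.
- G. H. Hardy, J. E. Littlewood (1935). Notes on the theory of series XIX: a problem concerning majorants of Fourier series. *Quart. J. Math.* 6.
- L. Hodgkinson, M. W. Mahoney (2021). Multiplicative noise and heavy tails in stochastic optimization. *ICML*.
- H. Kesten (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
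- X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu (2017). Can decentralized algorithms outperform centralized algorithms? *NeurIPS*.
- G. Mockenhaupt, W. Schlag (2009). On the Hardy–Littlewood majorant problem for random sets. *J. Funct. Anal.* 256.
- A. Nedić, A. Ozdaglar (2009). Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control* 54.
- V. Yu. Protasov (1997). The generalized joint spectral radius. A geometric approach. *Izv. Math.* 61.
- U. Şimşekli, O. Sener, G. Deligiannidis, M. A. Erdogdu (2020). Hausdorff dimension, heavy tails, and generalization in neural networks. *NeurIPS*.
- L. Versini, P. Mangold, A. Dieuleveut (2026). Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021.
- T. Vogels, H. Hendrikx, M. Jaggi (2022). Beyond spectral gap: the role of the topology in decentralized learning. *NeurIPS*.

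# APPENDIX

## A Two Standard Tools

**Carbery–Wright inequality** (Carbery and Wright, 2001). There is an absolute constant $C_0$ with the following property. If $f$ is a nonzero polynomial of degree at most $D\ge1$ in independent standard Gaussians, then
$$\mathbb P\big(|f|\le u\|f\|_{L^2}\big)\le C_0Du^{1/D}\qquad(u>0).$$
Since $\|f\|_{L^2}\ge|\mathbb Ef|$, whenever $\mathbb Ef\neq0$ this gives
$$\mathbb P\Big(\log\frac{|\mathbb Ef|}{|f|}>y\Big)\le C_0De^{-y/D}\qquad(y>0).\tag{A.1}$$

**Furstenberg–Kesten theorem** (Furstenberg and Kesten, 1960). Let $Z_1,Z_2,\dots$ be i.i.d. matrices with $\mathbb E\log^+\|Z_1\|<\infty$. Then $k^{-1}\log\|Z_k\cdots Z_1\|$ converges almost surely to the *Lyapunov exponent* $\lim_kk^{-1}\mathbb E\log\|Z_k\cdots Z_1\|\in[-\infty,\infty)$.

## B Technical Proofs

### B.1 Proof of Proposition 1

Write $(M,r)$ for the coefficients of either iteration. Let $\Pi_k=M^{(1)}\cdots M^{(k)}$, which has the same law as the reversed product. The sequence $\mathbb E\|\Pi_k\|^s$ is submultiplicative, so
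$$h(s)=\inf_{k\ge1}\big(\mathbb E\|\Pi_k\|^s\big)^{1/k}<\infty.\tag{B.1}$$
For even $p$, the matrix $\mathbb E[M^{\otimes p}]$ is symmetric, and its $k$-th power is $\mathbb E[\Pi_k^{\otimes p}]$. Therefore
$$h(p)\ge\big\|\mathbb E[M^{\otimes p}]\big\|\ge\mathbb E[M_{11}^p].\tag{B.2}$$
The last quantity is positive, and it tends to infinity with $p$ because $M_{11}$ is unbounded.

By Hölder's inequality, $h(s)^{1/s}$ is nondecreasing and $h$ is log-convex. Together with (B.2), this shows that $h$ is positive and continuous on $(0,\infty)$, that $\alpha<\infty$, and that (a) and (b) are equivalent. If $\alpha>0$, continuity gives $h(\alpha)=1$, and log-convexity gives $h>1$ on $(\alpha,\infty)$.

If (b) holds, then $\Pi_k\to0$ almost surely, and $\sum_{k\ge1}\Pi_{k-1}r^{(k)}$ converges almost surely and in $L^s$. The law of this sum is stationary, and it is the limit law from every starting point. This gives (c) and uniqueness.

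Now assume (c), and let $X$ have the stationary law, independently of the data. Then $\Pi_kX+\sum_{j\le k}\Pi_{j-1}r^{(j)}$ has the law of $X$. Resample all labels conditionally on the features, and let $\tilde r^{(j)}$ be the difference between $r^{(j)}$ and its resampled version. Subtracting the two expressions gives
$$\sup_k\mathbb E\Big\|\sum_{j\le k}\Pi_{j-1}\tilde r^{(j)}\Big\|^s<\infty.$$
Given the features, the summands are independent and symmetric. The Khintchine–Kahane inequality yields
$$\mathbb E\Big(\sum_{j\ge1}\|\Pi_{j-1}\tilde r^{(j)}\|^2\Big)^{s/2}<\infty.$$
By dominated convergence, $\mathbb E\|\Pi_{j-1}\tilde r^{(j)}\|^s\to0$.

By (A1)–(A2), $\langle u,\tilde r\rangle$ has positive variance for every $u\ne0$. Hence $c:=\min_{\|u\|=1}\mathbb E|\langle u,\tilde r\rangle|^s>0$. Since $\tilde r^{(j)}$ is independent of $\Pi_{j-1}$,
$$\mathbb E\|\Pi_{j-1}\tilde r^{(j)}\|^s\ge c\,\mathbb E\|\Pi_{j-1}\|^s.$$
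Thus $\mathbb E\|\Pi_k\|^s\to0$, and (B.1) gives (b). $\square$

### B.2 Proofs of Theorems 2 and 3 and Proposition 4

The strict inequalities use an extremal norm of the kind introduced by Protasov (1997). We include a proof for our setting.

**Lemma 9.** *For each $s\ge1$, there is a function $\Phi$ on $\mathbb R^d$, equal to the $s$-th power of a norm, such that $\mathbb E\Phi(Az)=h_c(s)\Phi(z)$ for all $z$. If $s$ is an even integer, $\Phi$ can be chosen to be a homogeneous polynomial of degree $s$.*

*Proof.* For $\rho>h_c(s)$, put
$$\Phi_\rho(z)=\sum_{k\ge0}\rho^{-k}\,\mathbb E\|A^{(k)}\cdots A^{(1)}z\|^s.$$
Then $\Phi_\rho^{1/s}$ is a norm, and $\mathbb E\Phi_\rho(Az)=\rho\Phi_\rho(z)-\rho\|z\|^s$. Let $m_\rho$ be the maximum of $\Phi_\rho$ on the unit sphere. Averaging over an orthonormal basis and using (B.1), we obtain
$$m_\rho\ge c_{d,s}\sum_{k\ge0}\big(h_c(s)/\rho\big)^k\longrightarrow\infty\qquad\text{as }\rho\downarrow h_c(s),$$
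where $c_{d,s}>0$.

The norms $(\Phi_\rho/m_\rho)^{1/s}$ are $1$-Lipschitz. Along a subsequence, they converge uniformly on the unit sphere to a nonzero seminorm $\Phi^{1/s}$, and $\mathbb E\Phi(Az)=h_c(s)\Phi(z)$.

The kernel of this seminorm is invariant under every matrix in the support of $A$. By (A1), that support contains $I-aa^T$ for all $a\in\mathbb R^d$. The only proper subspace invariant under all these matrices is $\{0\}$, so $\Phi^{1/s}$ is a norm. For even $s$, each $\Phi_\rho$ is a homogeneous polynomial of degree $s$, and so is the limit. $\square$

#### B.2.1 Proof of Theorem 2

Let $p=2m$, and define the isometry $Jz=N^{-1/2}(z,\dots,z)$. Since $W\mathbf 1=\mathbf 1$, we have $J^TMJ=A$.

Write the polynomial of Lemma 9 as $\Phi(z)=\langle\phi,z^{\otimes p}\rangle$, with $\phi$ a symmetric tensor. Then $\mathbb E[A^{\otimes p}]\phi=h_c(p)\phi$. Put $\psi=J^{\otimes p}\phi$ and $\mathcal T=\mathbb E[M^{\otimes p}]$. We have
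$$\langle\psi,\mathcal T\psi\rangle=\langle\phi,\mathbb E[A^{\otimes p}]\phi\rangle=h_c(p)\|\psi\|^2.$$
By (B.2), it follows that $h_c(p)\le\|\mathcal T\|\le h_{de}(p)$.

If $h_c(p)=h_{de}(p)$, then $\mathcal T\psi=h_c(p)\psi$. Pairing with $x^{\otimes p}$ gives
$$\mathbb E\Phi(J^TMx)=h_c(p)\Phi(J^Tx)\qquad\text{for all }x.$$
Take $x=(z,-z,0,\dots,0)$ with $z\ne0$. The right side is zero. The left side is positive, because $J^TMx=-\eta N^{-1/2}(H_1-H_2)z$ is nonzero with positive probability. This contradiction proves strictness.

If $\alpha_{de}\ge2m$, then $h_c(2m)<h_{de}(2m)\le1$, so $\alpha_c>2m$. If $\alpha_{de}\geq 2$, take the largest such $m$ to get $\alpha_c>\alpha_{de}-2$. If $\alpha_{de}<2$, this last inequality is trivial. $\square$

#### B.2.2 Proof of Theorem 3

**Case (i).** Let $\Phi$ be as in Lemma 9. Write $\bar x=\frac1N\sum_ix_i$ and $\Psi(x)=\Phi(\bar x)$. With node indices taken modulo $N$, put
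$$z_j=\bar x-\frac\eta N\sum_{i=1}^NH_{i+j}x_i,\qquad j=1,\dots,N.$$
The $H_i$ are i.i.d., so each $z_j$ has the law of $\overline{Mx}$. Also $\frac1N\sum_jz_j=A\bar x$. By convexity of $\Phi$,
$$F(x):=\mathbb E\Psi(Mx)-h_c(s)\Psi(x)=\mathbb E\Big[\frac1N\sum_j\Phi(z_j)-\Phi\Big(\frac1N\sum_jz_j\Big)\Big]\ge0.\tag{B.3}$$
Iterating this inequality gives $h_{de}(s)\ge h_c(s)$.

Let $s>1$ and suppose that $F(x)=0$. The integrand in (B.3) is continuous and nonnegative, so it vanishes on the support of $(H_1,\dots,H_N)$. That support contains $(taa^T,0,\dots,0)$ for all $t>0$ and $a\neq0$. Dividing by $t^s$ and letting $t\to\infty$ gives
$$\frac1N\sum_i|\langle a,x_i\rangle|^s=|\langle a,\bar x\rangle|^s.$$
By strict convexity, all $\langle a,x_i\rangle$ are equal. Since $a$ is arbitrary, $x_1=\dots=x_N$.

Thus $F>0$ outside the consensus subspace. If $x\ne0$ lies in that subspace, then $Mx$ lies outside it with positive probability. Hence, for every $x\ne0$,
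$$\mathbb E\Psi(M^{(2)}M^{(1)}x)-h_c(s)^2\Psi(x)=\mathbb EF(Mx)+h_c(s)F(x)>0.$$
By continuity, homogeneity and compactness of the sphere, this difference is at least $c\Psi(x)$ for some $c>0$. Iteration gives $h_{de}(s)^2\ge h_c(s)^2+c$.

**Case (ii).** Let $u=\mathbf 1/\sqrt N$, so that $A=\langle u,Mu\rangle$ and $h_c(s)=\mathbb E|A|^s$. Let $s'$ be the conjugate exponent of $s$. For a nonzero random variable $Y\in L^s$, put
$$Y^*=\operatorname{sign}(Y)\,\big(|Y|/\|Y\|_{L^s}\big)^{s-1}.$$
Then $\|Y^*\|_{L^{s'}}=1$ and $\mathbb E[Y^*Y]=\|Y\|_{L^s}$.

Let $Y=\langle M^{(1)}u,M^{(2)}u\rangle$ and $G=\mathbb E[Y^*M^{(2)}M^{(1)}]$. Exchanging the two steps leaves $Y$ unchanged, so $G$ is symmetric. Independence and Hölder's inequality give
$$\|G\|^k=\|G^k\|\le\big(\mathbb E\|M^{(2k)}\cdots M^{(1)}\|^s\big)^{1/s}.$$
Therefore
$$h_{de}(s)^{2/s}\ge\langle u,Gu\rangle=\|Y\|_{L^s}\ge\mathbb E\big[(A^{(1)})^*(A^{(2)})^*Y\big]=\|\mathbb E[A^*Mu]\|^2\ge\big(\mathbb E[A^*A]\big)^2=h_c(s)^{2/s}.$$

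For $s>1$, equality in the middle application of Hölder's inequality would force $Y=cA^{(1)}A^{(2)}$ almost surely, for a constant $c$. As bilinear forms in the vectors $(1-\eta H_i^{(1)})_i$ and $(1-\eta H_i^{(2)})_i$, the two sides have ranks $N$ and at most $1$. The supports of these vectors have nonempty interior, so equality is impossible.

**The tail-indices.** If $\alpha_{de}>1$, then $h_c(\alpha_{de})<h_{de}(\alpha_{de})=1$, so $\alpha_c>\alpha_{de}$. The remaining case $\alpha_{de}\le1<\alpha_c$ is immediate. $\square$

#### B.2.3 Proof of Proposition 4

Suppose that $\mathbb E|1-\eta a^2|^s<1$. At $\delta=0$ the matrices are diagonal, so for some $k$,
$$\mathbb E\|M^{(k)}\cdots M^{(1)}\|^s\le N\big(\mathbb E|1-\eta a^2|^s\big)^k<1.$$
The left side is continuous in $\delta$. By (B.1), $\alpha_{de}>s$ for all small $\delta>0$.

(i) Let $a=\sqrt{(1+cU)/\eta}$ with $U$ uniform on $(0,1)$. Then $|1-\eta a^2|=cU$ and $|A|=c\bar U$, where $\bar U$ is the average of $N$ independent copies of $U$. Strict concavity gives $\mathbb EU^p<\mathbb E\bar U^p$. We can therefore choose $c$ with
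$$\mathbb E|1-\eta a^2|^p<1<\mathbb E|A|^p.$$
Both inequalities survive mixing the law of $a$ with a sufficiently small Gaussian component, and then (A1) holds.

(ii) By the symmetry of $a$,
$$\mathbb E\log|1-\eta a^2|=\log\eta+\mathbb E\log(a+\eta^{-1/2})^2.$$
The variable $(a+\eta^{-1/2})^2$ has the law of $\chi^2_{1+2\Lambda}$, where $\Lambda$ is Poisson with mean $1/(2\eta)$. The digamma recurrence gives $\mathbb E\log\chi^2_{1+2j}\le-\gamma_E-\log2+2j$, where $\gamma_E=0.577\ldots$ is Euler's constant. At $\eta=2.2$, we obtain
$$\mathbb E\log|1-\eta a^2|\le\log(\eta/2)+1/\eta-\gamma_E<0.$$
Hence $\mathbb E|1-\eta a^2|^s<1$ for small $s>0$.

On the other hand, $A$ is a quadratic polynomial in Gaussians with mean $-1.2$, and $A\to-1.2$ in probability as $N\to\infty$. By (A.1), $\liminf_N\mathbb E\log|A|\ge\log1.2>0$. For large $N$, Jensen's inequality then gives $h_c(s)>1$ for all $s>0$. $\square$

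### B.3 Proofs of Results in Section 4

#### B.3.1 Proof of Lemma 7

**The case $1\le q<2$.** Let $n\ge4$ be a power of $2$, and let $T$ be the normalized Sylvester–Hadamard matrix. It is a reflection with entries $\pm n^{-1/2}$. Let $v$ be a uniformly chosen column of $\rho(I+T/n)$, where $\rho^2=(n/5)^{1/q}$.

The Gram matrix of these columns is $\rho^2\big((1+n^{-2})I+2T/n\big)$. Its diagonal entries are at most $2\rho^2$, and its other entries are at most $\rho^2/n$ in absolute value. Thus
$$\mathbb E|\langle v,u\rangle|^q\le\rho^{2q}\big(2^q/n+n^{-q}\big)\le1.$$

For $c\ge c'\ge0$, write $(I+T/n)^2(cI+c'T)=wI+w'T$, where
$$w'=(1+n^{-2})c'+2c/n\ge c'+c/n,\qquad w-w'=(1-1/n)^2(c-c')\ge0.$$
Since $n\geq4$, every entry of $wI+w'T$ has absolute value at least $w'/\sqrt n$. This proves (4.2) with $\rho^2/\sqrt n$ in place of $\Gamma$. As $q<2$, that quantity tends to infinity with $n$.

In the two remaining cases, it suffices to keep the left side of (4.1) bounded while the left side of (4.3) tends to infinity, uniformly in $u$. We can then rescale $v$.

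**The case $2<p<q<4$.** Let $Q$ be an odd prime. For a polynomial $f$ over $\mathbb F_Q$, let $S_f\subset\mathbb F_Q^2$ be its graph, and let $\iota(x,y)=(x,-y)$. Fix a monic quadratic $f_0$, and let $f$ be a uniformly random monic quadratic.

Distinct monic quadratics agree in at most one point, so
$$\mathbb E|S_f\cap S_{f_0}|^{q/2}\le1+Q^{q/2-2}.$$
The number $|S_f\cap\iota S_{f_0}|$ counts the roots of $f+f_0$. It equals $2$ with probability $\binom Q2/Q^2$, so
$$\mathbb E|S_f\cap\iota S_{f_0}|^{p/2}\ge2^{p/2-1}(1-1/Q).$$

Take independent copies $f_1,\dots,f_\ell$ of $f$, and put $S=S_{f_1}\times\dots\times S_{f_\ell}$. Let $v$ be the vector indexed by $(\mathbb F_Q^2)^\ell$ that has independent random signs on $S$ and zeros elsewhere. Let $T$ permute the coordinates by applying $\iota$ in each factor. It is a reflection.

Given $S$, and for $u\in\mathcal V$ with support $S'$, the inner products $\langle v,u\rangle$ and $\langle v,Tu\rangle$ are sums of $|S\cap S'|$ and $|S\cap\iota S'|$ independent signs. A sum of $j$ independent signs has $q$-th absolute moment at most $3j^{q/2}$ and $p$-th absolute moment at least $j^{p/2}$. Hence
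$$\mathbb E|\langle v,u\rangle|^q\le3\big(1+Q^{q/2-2}\big)^\ell,\qquad\mathbb E|\langle v,Tu\rangle|^p\ge\big(2^{p/2-1}(1-1/Q)\big)^\ell.$$
Choose $\ell$ large, and then $Q$ large.

**The case $2m<p<q<m+1+p/2$.** Put $\sigma=\max(0,q-2m-1)$. The hypotheses give $\sigma<p/2-m<1$. Let $Q\equiv1\pmod4$ be a large prime.

Let $\mathcal P$ consist of the polynomials over $\mathbb F_Q$ of degree at most $2m+1$ whose coefficient of $x^{2m+1}$ lies in a fixed set of size $\lceil Q^\sigma\rceil$. Thus $|\mathcal P|=\lceil Q^\sigma\rceil Q^{2m+1}\ge Q^q$. Let $v_f\in\mathbb R^{Q^2}$ be the indicator of the graph of $f$, and take $v=v_f$ with $f$ uniform on $\mathcal P$.

Distinct polynomials in $\mathcal P$ agree in at most $2m+1$ points. For every $f_0\in\mathcal P$,
$$\mathbb E|\langle v,v_{f_0}\rangle|^q\le(2m+1)^q+Q^q/|\mathcal P|\le(2m+1)^q+1.$$

Let $\chi$ be the quadratic character of $\mathbb F_Q$, with $\chi(0)=0$. The Paley matrix $C=(\chi(y-y'))_{y,y'}$ is symmetric, and it satisfies $C\mathbf 1=0$ and $C^2=QI-\mathbf 1\mathbf 1^T$. Therefore
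$$T=I_Q\otimes\big(Q^{-1/2}C+Q^{-1}\mathbf 1\mathbf 1^T\big)$$
is a reflection, and
$$\langle v_f,Tv_{f_0}\rangle=1+Q^{-1/2}\sum_{x\in\mathbb F_Q}\chi\big(f(x)-f_0(x)\big).$$

Suppose that $f-f_0$ is the square of a nonzero polynomial of degree at most $m$. Then the character sum is at least $Q-m$, so the inner product is at least $\sqrt Q/2$. There are $(Q^{m+1}-1)/2$ such $f$. All of them lie in $\mathcal P$, since their coefficient of $x^{2m+1}$ is that of $f_0$. It follows that
$$\mathbb E|\langle v,Tv_{f_0}\rangle|^p\ge2^{-p-3}\,Q^{p/2-m-\sigma}\longrightarrow\infty\qquad\text{as }Q\to\infty.\qquad\square$$

#### B.3.2 Proof of Lemma 8

After a permutation of coordinates that fixes the first one,
$$K_-=\begin{pmatrix}W&0\\0&W-\beta I\end{pmatrix}-\beta\sqrt\varepsilon\begin{pmatrix}0&\operatorname{diag}\varphi\\ \operatorname{diag}\varphi&0\end{pmatrix}-\beta\varepsilon\begin{pmatrix}I&0\\0&0\end{pmatrix}.$$
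The first matrix has the simple eigenvalue $1$, with eigenvector $(\mathbf 1/\sqrt N,0)$. Its other eigenvalues lie in $(-1,1)$, by the choice of $\beta$.

The off-diagonal block matrix sends this eigenvector to $(0,\varphi/\sqrt N)$, which is an eigenvector of the first matrix with eigenvalue $\lambda_2-\beta$. Second-order perturbation theory for a simple eigenvalue gives
$$1-\gamma=1-\beta\varepsilon+\frac{\beta^2\varepsilon}{N(1-\lambda_2+\beta)}+O(\varepsilon^{3/2}).$$
Thus $\gamma=(1-\theta)\beta\varepsilon+O(\varepsilon^{3/2})$, which proves the bounds on $\gamma$.

For small $\varepsilon$, all eigenvalues of $K_\pm$ other than $1-\gamma$ have absolute value at most $\varrho(1-\gamma)$, where $\varrho<1$ does not depend on $\varepsilon$. This proves the claim about the norms. It also gives
$$\big|\kappa_\pm(t)(1-\gamma)^{-t}-w_\pm\big|\le\varrho^t,$$
where $w_\pm$ is the squared first coordinate of the top unit eigenvector of $K_\pm$. Here $w_+=1/N$ and $w_-\to1/N$, which controls all large $t$ uniformly. For each fixed $t$, both $\kappa_+(t)$ and $\kappa_-(t)$ tend to $[W^t]_{11}$. Hence $\omega(\varepsilon)\to0$. $\square$

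### B.4 Proof of Theorem 5

In part (i), we may assume $q\ge1$. We use the data of Section 4.3.

**Step 0: Choice of parameters.** The constants $\beta$, $\theta$, $\nu$ and $c_*:=\theta\beta\nu e^{-4}/4$ lie in $(0,1)$ and depend only on $W$ and $q$. For part (i), choose $\Gamma$ such that
$$\log\Gamma\ge6+\frac4\nu+\log\frac4{\theta\beta}.\tag{B.4}$$
For part (ii), choose $\Gamma$ such that
$$e^{-3p}c_*\big((c_*\Gamma/2)^p-1\big)\ge2.\tag{B.5}$$

Fix $n$, $T$ and $v$ from Lemma 7, and let $R=\max(1,\max_{u\in\mathcal V}\|u\|)$. Next fix $\varepsilon\le1/2$ so small that Lemma 8 applies and
$$R^2\omega(\varepsilon)\le1,\qquad\varepsilon\log n\le1.$$
We show that the conclusions hold for all sufficiently large $b$.

**Step 1: DE-SGD has a finite $q$-th moment.** For $u\in\mathbb R^d$, write $\hat u=(u,0,\dots,0)\in\mathbb R^{Nd}$. Put
$$K=W\otimes I_d-\mathrm{blkdiag}(B_1,\dots,B_N).$$
This matrix is an orthogonal direct sum of copies of $K_+$ and $K_-$, so $\|K\|=1-\gamma$. For $u\in\mathcal V$,
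$$\langle\hat v,K^t\hat u\rangle=\kappa_+(t)\langle v,u\rangle+\big(\kappa_-(t)-\kappa_+(t)\big)\langle v,P_-u\rangle.$$
By (4.1) and the choice of $\varepsilon$,
$$\big\|\langle\hat v,K^t\hat u\rangle\big\|_{L^q}\le2(1-\gamma)^t\qquad(t\ge0,\ u\in\mathcal V).\tag{B.6}$$

As $b\to\infty$, the law of large numbers and the Poisson limit theorem show that $M$ converges in distribution to
$$M_\infty=K-N\sum_{l=1}^{\Lambda}\zeta_l\,\hat v_l\hat v_l^T,\qquad\Lambda\sim\mathrm{Poisson}(\nu\varepsilon),$$
where all the variables are independent.

Consider a product $\Pi^\infty_k$ of $k$ independent copies of $M_\infty$. Condition on the numbers of outliers at the $k$ steps, and let $\Lambda_{\rm tot}$ be their sum. Expand the product. A term containing $j\ge1$ outliers has the form
$$(-N)^j\zeta_1\cdots\zeta_j\;K^{t_j}\hat v_j\,\langle\hat v_j,K^{t_{j-1}}\hat v_{j-1}\rangle\cdots\langle\hat v_2,K^{t_1}\hat v_1\rangle\,\hat v_1^TK^{t_0},$$
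where $t_0+\dots+t_j=k-j$ and $v_1,\dots,v_j$ are independent.

Bound the two outer vectors by $R$, and apply (B.6) successively to $v_j,\dots,v_2$. Since $\gamma\le1/2$, the $L^q$ norm of this term is at most
$$R^2N^j2^{j-1}(1-\gamma)^{k-j}\le R^2(4N)^j(1-\gamma)^k.$$
The last bound also holds for $j=0$. There are at most $\binom{\Lambda_{\rm tot}}j$ terms with $j$ outliers. By Minkowski's inequality, the conditional $L^q$ norm of $\|\Pi_k^\infty\|$ is at most $R^2(1-\gamma)^k(5N)^{\Lambda_{\rm tot}}$.

The variable $\Lambda_{\rm tot}$ is Poisson with mean $\nu\varepsilon k$. Using $\gamma\ge\beta\varepsilon/2$ and the definition of $\nu$, we obtain
$$\mathbb E\|\Pi_k^\infty\|^q\le R^{2q}\exp\big(-q\gamma k+\nu\varepsilon k(5N)^q\big)\le R^{2q}e^{-\beta\varepsilon k/4}.$$
Fix $k$ such that the right side is less than $1$.

Every moment of $\|M\|$ is bounded uniformly in $b$. This follows from Minkowski's inequality, because the number of outliers in a batch has uniformly bounded moments. Hence
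$$\mathbb E\|M^{(k)}\cdots M^{(1)}\|^q\longrightarrow\mathbb E\|\Pi_k^\infty\|^q<1\qquad\text{as }b\to\infty.$$
By (B.1), $\alpha_{de}>q$ for all large $b$.

**Step 2: A lower bound for the C-SGD products.** Call a step *marked* if its batch at node 1 contains an outlier. Steps are marked independently, with probability
$$\pi_b=1-(1-\nu\varepsilon/b)^b\in[\nu\varepsilon/2,\ \nu\varepsilon].$$
Let $k_0<k_1<\cdots$ be the marked steps. The gaps $t_j=k_j-k_{j-1}-1$ are i.i.d., with $\mathbb P(t_j=t)=\pi_b(1-\pi_b)^t$ for $t\ge0$.

Let $\zeta_j$, $v_j$ and $\tilde v_j$ describe the first outlier at step $k_j$. Let $\mathcal F$ be the $\sigma$-field generated by all the $k_j$ and $v_j$. Finally, let $G_j$ be the product of the $t_j$ matrices $A^{(k)}$ strictly between steps $k_{j-1}$ and $k_j$, and put
$$\xi_j=\langle\tilde v_j,G_j\tilde v_{j-1}\rangle.$$

Given $\mathcal F$, the unmarked matrices are independent, with mean
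$$I-\frac1N\sum_iB_i=(1-\gamma)I_2\otimes P_++\mathrm{diag}(1-\beta\varepsilon,\,1-\beta)\otimes P_-.$$
Therefore
$$\mu_j:=\mathbb E[\xi_j\mid\mathcal F]=\big\langle v_j,(c_{t_j}I+c'_{t_j}T)v_{j-1}\big\rangle,$$
where
$$c_t=\frac{(1-\gamma)^t+(1-\beta\varepsilon)^t}2,\qquad c'_t=\frac{(1-\gamma)^t-(1-\beta\varepsilon)^t}2.$$
Lemma 8 gives $\beta\varepsilon-\gamma\ge\theta\beta\varepsilon/2$, and $1-\beta\varepsilon\ge e^{-2\varepsilon}$. By the mean value theorem,
$$1\ge c_t\ge c_t'\ge\frac{\theta\beta}4\,\varepsilon t\,e^{-2\varepsilon t}.\tag{B.7}$$

Given $\mathcal F$, the variable $\xi_j$ is a polynomial of degree at most $2t_j+2$ in independent standard Gaussians. For fixed values of $(t_j,v_j,v_{j-1})$, it converges in probability to $\mu_j$ as $b\to\infty$.

Let $\Delta_b(t)$ be the largest value of $\mathbb E[\log^+|\mu_j/\xi_j|\mid\mathcal F]$ when $t_j=t$, over the finitely many pairs $(v_j,v_{j-1})$ with $\mu_j\ne0$. Set $\Delta_b(t)=0$ if there is no such pair. Integrating (A.1) over $y$ and using dominated convergence gives
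$$\Delta_b(t)\le C_0(2t+2)^2,\qquad\lim_{b\to\infty}\Delta_b(t)=0\quad\text{for each }t.\tag{B.8}$$

Now let $\Xi_\ell=A^{(k_\ell)}A^{(k_\ell-1)}\cdots A^{(k_0)}$. The matrix $A^{(k_j)}$ is the sum of $-\zeta_j\tilde v_j\tilde v_j^T$ and a matrix that does not involve $\zeta_j$. With all other variables fixed, the scalar
$$\frac{\langle\tilde v_\ell,\Xi_\ell\tilde v_0\rangle}{\|\tilde v_\ell\|\,\|\tilde v_0\|}$$
is affine in each of $\zeta_0,\dots,\zeta_\ell$. Its absolute value is at most $\|\Xi_\ell\|$. Its coefficient of $\zeta_0\cdots\zeta_\ell$ is $\pm\|\tilde v_\ell\|\|\tilde v_0\|\,\xi_1\cdots\xi_\ell$.

For real $x,y$ and uniform $\zeta$,
$$\mathbb E\log|x\zeta+y|\ge\log|x|+\mathbb E\log|\zeta-\tfrac12|\ge\log|x|-2.$$
Apply this to each $\zeta_j$ in turn, as in the usual leading-coefficient bound for the Mahler measure. We obtain
$$\mathbb E\big[\log\|\Xi_\ell\|\,\big|\,\mathcal F\big]\ge-C_b+\sum_{j=1}^\ell\big(\log|\mu_j|-\Delta_b(t_j)-2\big).\tag{B.9}$$
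Here $C_b=2-2\min_{u\in\mathcal V}\mathbb E\log\|u+g/b\|$ is finite and does not depend on $\ell$. If some $\mu_j$ vanishes, (B.9) is trivial.

**Step 3: Proof of part (ii).** Let $\mathcal I$ be the set of integers in $[1/\varepsilon,2/\varepsilon]$. It has at least $1/(2\varepsilon)$ elements, and $t_j$ takes each of them with probability at least $\nu\varepsilon e^{-4}/2$. Together with (B.7), this gives
$$\mathbb P(t_j\in\mathcal I)\ge c_*,\qquad c'_t\ge c_*\quad(t\in\mathcal I).$$

By (4.1) and $p<q$, we have $\mathbb E|\langle v,u\rangle|^p\le1$. Combining this with (4.3) and the inequality $|x+y|^p\ge2^{-p}|y|^p-|x|^p$ yields
$$\mathbb E\big[|\mu_j|^p\,\mathbf 1_{\{t_j\in\mathcal I\}}\,\big|\,v_{j-1}\big]\ge c_*\big((c_*\Gamma/2)^p-1\big).\tag{B.10}$$

By (B.8), we may take $b$ so large that $\Delta_b\le1$ on $\mathcal I$. Let $E_\ell\in\mathcal F$ be the event that $k_0=1$ and $t_1,\dots,t_\ell\in\mathcal I$. Apply the conditional Jensen inequality to (B.9). Then integrate out the independent pairs $(t_\ell,v_\ell),\dots,(t_1,v_1)$ in that order, using (B.10) and (B.5):
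$$\mathbb E\big[\|\Xi_\ell\|^p\mathbf 1_{E_\ell}\big]\ge e^{-pC_b}e^{-3p\ell}\;\mathbb E\Big[\mathbf 1_{E_\ell}\prod_{j=1}^\ell|\mu_j|^p\Big]\ge\pi_b\,e^{-pC_b}\,2^\ell.$$

On $E_\ell$, we have $\Xi_\ell=A^{(k_\ell)}\cdots A^{(1)}$ and $k_\ell\le1+3\ell/\varepsilon$. Hence
$$\sum_{k\le1+3\ell/\varepsilon}\mathbb E\|A^{(k)}\cdots A^{(1)}\|^p\ge\pi_b\,e^{-pC_b}\,2^\ell.$$
If $h_c(p)\le1$, the left side would grow subexponentially in $\ell$. Therefore $h_c(p)>1$ and $\alpha_c<p$.

Step 1 gives $\alpha_{de}>q$. Theorem 2, applied at $2m$ and at $2m+2$, gives the outer inequalities $\alpha_c>2m$ and $\alpha_{de}<2m+2$.

**Step 4: Proof of part (i).** By (4.2), $|\mu_1|\ge\Gamma(c'_{t_1}+c_{t_1}/n)$. If $t_1=0$, this bound equals $\Gamma/n$, and that event has probability at most $\varepsilon$. For $t_1\ge1$, we use (B.7) together with
$$\mathbb E[\varepsilon t_1]\le\frac2\nu,\qquad\mathbb E\Big[\mathbf 1_{\{t_1\ge1\}}\log^+\frac1{\varepsilon t_1}\Big]\le\varepsilon\sum_{1\le t\le1/\varepsilon}\log\frac1{\varepsilon t}\le1.$$
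By (B.4) and $\varepsilon\log n\le1$,
$$\mathbb E\log|\mu_1|\ge\log\Gamma-\varepsilon\log n-\log\frac4{\theta\beta}-1-\frac4\nu\ge4.$$

Since $\mathbb P(t_1=t)\le(1-\nu\varepsilon/2)^t$ for every $b$, dominated convergence and (B.8) give $\mathbb E\Delta_b(t_1)\le1$ for large $b$. Taking expectations in (B.9), we find
$$\mathbb E\log\|\Xi_\ell\|\ge\ell-C_b.$$

The blocks $Z_j=A^{(k_j)}G_j$ are i.i.d., with $\mathbb E\log^+\|Z_1\|<\infty$, and $\Xi_\ell=Z_\ell\cdots Z_1A^{(k_0)}$. Their Lyapunov exponent is therefore at least $1$. The matrices after step $k_0$ form a copy of the original sequence $(A^{(k)})$, and $(k_\ell-k_0)/\ell\to1/\pi_b$ almost surely. By the Furstenberg–Kesten theorem, the Lyapunov exponent $\rho_c$ of $(A^{(k)})$ satisfies $\rho_c\ge\pi_b>0$.

It remains to pass from the products to the iterates. Take $b\ge d$. Given the first batch of features, $z^{(1)}$ is almost surely a nondegenerate Gaussian vector, so $z^{(1)}$ has a density. Write
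$$z^{(k)}=\Pi'_kz^{(1)}+w_k,\qquad\Pi'_k=A^{(k)}\cdots A^{(2)},$$
where the sequence $(\Pi'_k,w_k)$ is independent of $z^{(1)}$.

Fix a realization of this sequence with $k^{-1}\log\|\Pi'_k\|\to\rho_c$. The set
$$\{z:\ \|\Pi'_kz+w_k\|\le e^{k\rho_c/2}\}$$
lies in a slab of width $2e^{k\rho_c/2}/\|\Pi'_k\|$, and these widths are summable. By the Borel–Cantelli lemma for Lebesgue measure on each ball, almost every $z$ lies in only finitely many of these sets.

Hence, almost surely, $\|z^{(k)}\|>e^{k\rho_c/2}$ for all large $k$. This holds from every starting point, so C-SGD has no stationary law, and $\alpha_c=0$ by Proposition 1. Together with Step 1, this proves part (i). $\square$
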